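# Sharp Restricted Isometry Limits for Quadratic Similarity Indices in Walsh and DCT Recovery of Missing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Convex SIMilarity (CSIM) index is a quadratic fidelity criterion whose kernel is tuned under a Restricted Isometry Property (RIP) constraint. We ask how far this design can go when the kernel is an arbitrary positive semidefinite matrix adapted to the sampling mask. The dictionary is the complete Walsh or DCT basis. The mask has at most $m$ samples and recovery level at least $K$, meaning that its null vectors satisfy $\|\mathbf h\|_1^2\ge K\|\mathbf h\|_2^2$, so that $\ell_1$-minimization is stable up to sparsity $K/16$. For the Walsh basis and $K=m^\alpha$, with fixed $0<\alpha<1$, the best RIP constant of order two on the worst mask tends to exactly $\tan^2(\pi(1-\alpha)/4)$. For both bases, large $m$ and $m^{9/10}\le K\le m/(\log m)^{40}$, the RIP order that can be guaranteed is $(\log m/\log(m/K))^2$ up to absolute constants. A diagonal kernel obtained from a linear program attains both limits. The worst cases are taken over all signal lengths, and our examples have length polynomial or quasi-polynomial in $m$.

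## I. Introduction

Restoring the lost samples of a signal is a basic task in audio and image processing [2], [3]. If the signal is sparse in a dictionary, the usual method minimizes the $\ell_1$-norm of the coefficients under a fidelity constraint on the available samples. The standard guarantee for this method is the RIP [4], [5]. For uniformly random masks and bounded orthonormal dictionaries, the RIP holds at an order nearly linear in the number of samples [6]–[8]. For some nonuniform sampling schemes, it holds after the samples are weighted [9].

Javaheri, Zayyani and Marvasti [1] treat the fidelity criterion itself as a design variable. Their CSIM index is a quadratic form $\mathbf e^T\mathbf W\mathbf e$ with two parameters. They choose the parameters to maximize a ratio of sensitivity under constraints that include the RIP of $\mathbf W^{1/2}\mathbf D$, where $\mathbf D$ is the dictionary. They then recover missing samples with DCT and Haar wavelet packet dictionaries. Their RIP guarantee [1, Theorem 3] rests on mutual coherence, and its order is at most about the reciprocal of the coherence. One may hope that a general kernel, with a better analysis, would give the RIP at every sparsity at which $\ell_1$-minimization is stable.

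Stability itself is governed by the width property of the null space [10]. It can hold without the RIP when the fidelity norm is fixed [11], [12], and related one-sided sampling inequalities are studied in [13]. The closest earlier result that allows every change of Euclidean norm is due to Cahill, Chen and Wang [14]. They construct a matrix with the null space property of order $s$ whose null space is not that of any matrix with a prescribed RIP constant $\delta_{2s}<1/\sqrt2$. Their matrix comes from a specially designed null space rather than from a mask, and their result does not address smaller orders. They also ask for conditions on a null space under which an RIP matrix exists.

In this paper, we determine what kernel design can guarantee for the DCT basis and for the Walsh basis, which is the deepest level of the Haar wavelet packets. Theorem 1 shows that stable recovery alone forces the existence of a diagonal kernel of controlled coherence, whatever the signal length. Theorem 2 constructs masks on which no kernel does substantially better. Together they give the two laws stated in the abstract (Corollaries 1 and 2). For example, for large $m$ and a quasi-polynomial signal length, there is a mask of at most $m$ samples with recovery level at least $m/(\log m)^{40}$ on which no kernel has RIP constant below $\sqrt2-1$ at order $\lceil(\log m/\log\log m)^2\rceil$. To our knowledge, neither direction was known for these dictionaries.

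Several tools are borrowed. Our weights are small-bias distributions in the sense of [15], and their duality with positive exponential sums is standard [16]. The masks lie in sets similar to Ruzsa's niveau sets [17] and are drawn from classical Riesz products. Analytic continuation in a noise parameter is used in population recovery [18]. Lemma 3 follows Maurey's sampling argument as applied in [19].

## II. Quadratic Indices for Missing Samples

Logarithms are natural, and $c,C$ denote positive absolute constants.

### A. The dictionaries

A signal is a real function on a grid $\mathcal T$ of $N\ge2$ points, and $\mathbb E$ is the average over $\mathcal T$. The dictionary $\mathbf D$ is the orthogonal matrix with columns $\mathbf d_j=c_j\varphi_j/\sqrt N$, $0\le j<N$, in one of two cases.

* **Walsh.** Here $N=2^v$ and $\mathcal T=\{\pm1\}^v$. The $\varphi_j$ are the products of subsets of the coordinates, with $\varphi_0=1$. We put $c_j=1$ and $\sigma=1$.
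* **DCT.** Here $\mathcal T=\{\pi(2i+1)/(2N):0\le i<N\}$ and $\varphi_j(t)=\cos jt$. We put $c_0=1$, $c_j=\sqrt2$ for $j\ne0$, and $\sigma=1/2$.

In both cases $|\varphi_j|\le1$. For $j\neq0$ we have $\mathbb E\varphi_j=0$ and $\mathbb E\varphi_j^2=\sigma$.

We call $\mathbf s$ the coefficient vector of $f=\sum_js_jc_j\varphi_j=\sqrt N\,\mathbf D\mathbf s$. Let $\|f\|_0$ be the number of nonzero $s_j$, and let $\|f\|_*=\sum_jc_j|s_j|$. Then

$$\mathbb Ef^2=\|\mathbf s\|_2^2,\qquad |f|\le\|f\|_*,\qquad \|\mathbf s\|_1\le\|f\|_*\le\sqrt2\|\mathbf s\|_1. \tag{1}$$

On the DCT grid, $\cos Nt=0$ and $\cos(2N-j)t=-\cos jt$. Hence, for $0<j<2N$, the function $\cos jt$ is either $0$ or $\pm\varphi_{j'}$ with $j'\ne0$. The product formula for cosines, or the group property of the Walsh functions, gives

$$\|fg\|_*\le\|f\|_*\|g\|_*,\qquad \|f\varphi_j\|_0\le\|f\|_0/\sigma. \tag{2}$$

### B. Kernels and the RIP condition

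A *mask* is a nonempty proper subset $\Omega\subset\mathcal T$ of available samples. The matrix $\mathbf A$ consists of the corresponding rows of $\mathbf D$, so $\mathbf A\mathbf A^T=\mathbf I$.

A *kernel* is a symmetric positive semidefinite matrix $\mathbf W$ indexed by $\Omega$. It defines the index $\mathbf e^T\mathbf W\mathbf e$ of a residual $\mathbf e$. This covers every index that becomes a squared $\ell_2$-norm after a linear transformation. In particular, it covers CSIM applied to a residual filled with zeros, as in [1].

**Definition 1.** Let $\lambda_k^-$ and $\lambda_k^+$ be the minimum and maximum of $\mathbf s^T\mathbf A^T\mathbf W\mathbf A\mathbf s$ over unit vectors with at most $k$ nonzero entries. The RIP constant of the kernel, and the best RIP constant of the mask, are

$$\delta_k(\mathbf W)=\max\{1-\lambda_k^-,\ \lambda_k^+-1\},\qquad \delta_k^*(\Omega)=\inf_{\mathbf W}\delta_k(\mathbf W).$$

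The condition used in [1] and [4] for recovering $s$-sparse vectors is $\delta_{2s}<\sqrt2-1$.

### C. The recovery level

**Definition 2.** The recovery level of a mask is

$$K(\Omega)=\min\left\{\|\mathbf h\|_1^2/\|\mathbf h\|_2^2:\ \mathbf A\mathbf h=\mathbf 0,\ \mathbf h\ne\mathbf 0\right\}.$$

Any $|\Omega|+1$ columns of $\mathbf A$ are dependent, so $K(\Omega)\le|\Omega|+1\le N$. The following standard estimate, essentially from [10], explains the name.

**Proposition 1.** *Let $k\le K(\Omega)/16$, and let $e_k(\mathbf s)$ be the $\ell_1$-distance from $\mathbf s$ to the $k$-sparse vectors. If $\|\hat{\mathbf s}\|_1\le\|\mathbf s\|_1$, then*

$$\|\hat{\mathbf s}-\mathbf s\|_2\le\frac{4}{\sqrt{K(\Omega)}}\Big(e_k(\mathbf s)+\sqrt N\,\|\mathbf A(\hat{\mathbf s}-\mathbf s)\|_2\Big).$$

*Proof.* Put $\mathbf h=\hat{\mathbf s}-\mathbf s$, and let $S$ index the $k$ entries of $\mathbf s$ of largest modulus. The hypothesis gives $\|\mathbf h_{S^c}\|_1\le\|\mathbf h_S\|_1+2e_k(\mathbf s)$. Hence $\|\mathbf h\|_1\le2\sqrt k\|\mathbf h\|_2+2e_k(\mathbf s)$. Applying Definition 2 to the null vector $\mathbf h-\mathbf A^T\mathbf A\mathbf h$, and using $K(\Omega)\le N$, gives

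$$\sqrt{K(\Omega)}\,\|\mathbf h\|_2\le\|\mathbf h\|_1+2\sqrt N\|\mathbf A\mathbf h\|_2.$$

The two inequalities imply the claim. ∎

In particular, noiseless $\ell_1$-minimization recovers every vector of sparsity at most $K(\Omega)/16$ exactly.

## III. Statement of the Problem

Suppose that $|\Omega|\le m$ and $K(\Omega)\ge K$. The designer sees the mask and may choose any kernel. We ask how small $\delta_k^*(\Omega)$ must be, in terms of $m$ and $K$ alone. The answer involves the increasing function

$$\omega(b)=\frac4\pi\arctan\sqrt b,\qquad 0\le b\le1.$$

It is the harmonic measure of the unit circle, seen from the origin, in the unit disk slit along $[b,1]$. By concavity of the arctangent,

$$\sqrt b\le\omega(b)\le\tfrac4\pi\sqrt b. \tag{3}$$

## IV. The Proposed Kernel

### A. The choice of the weights

Let $\boldsymbol\nu$ be a probability vector on $\Omega$ that attains the minimum in the linear program

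$$\beta(\Omega)=\min_{\boldsymbol\nu}\ \max_{j\ne0}\Big|\sum_{t\in\Omega}\nu_t\varphi_j(t)\Big|. \tag{4}$$

The proposed kernel is $\mathbf W_\nu=N\operatorname{diag}(\boldsymbol\nu)$. Its Gram matrix $\boldsymbol\Gamma=\mathbf A^T\mathbf W_\nu\mathbf A$ has entries $\sum_t\nu_tc_ic_j\varphi_i(t)\varphi_j(t)$.

Write $\beta=\beta(\Omega)$. In the Walsh case, $\boldsymbol\Gamma$ has unit diagonal and $\beta$ is exactly the mutual coherence. In the DCT case, the identities preceding (2) show that every entry of $\boldsymbol\Gamma-\mathbf I$ has modulus at most $2\beta$. The Gershgorin argument, also used in [1], yields

$$\delta_k(\mathbf W_\nu)\le(k-1)\beta\quad\text{(Walsh)},\qquad \delta_k(\mathbf W_\nu)\le2k\beta\quad\text{(both cases)}. \tag{5}$$

The first main result bounds $\beta$ in terms of the recovery level.

**Theorem 1.** *For either dictionary and any $N$, every mask with $|\Omega|\le m$, where $m\ge3$, satisfies*

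$$K(\Omega)\le512\,(\log m)^4\,m^{1-\omega(\beta(\Omega))}. \tag{6}$$

*Proof.* See Appendix A. ∎

### B. The ratio of sensitivity

The ratio of sensitivity in [1] compares the response of an index to random noise with its response to a constant offset. On the available samples it equals $r_S=\operatorname{Trace}(\mathbf W)/\mathbf 1^T\mathbf W\mathbf 1$. At RIP constant $\delta$ and order $k$, the parameters admitted by [1, Theorem 3] satisfy $k_2/k_1=1+O(\delta/k)$. When $k\beta$ and $1/N$ are small, a weighted CSIM index nearly reaches the largest possible ratio.

**Proposition 2.** *Let $0<\delta<1$. Every kernel with $\delta_1(\mathbf W)\le\delta$ has $r_S\le(1+\delta)/(1-\delta)$. Conversely, the index*

$$N\big[(1-\delta)\operatorname{mean}_\nu(\mathbf e)^2+(1+\delta)\operatorname{var}_\nu(\mathbf e)\big]$$

*has $\delta_k\le\delta+8k\beta$ and $r_S\ge\frac{1+\delta}{1-\delta}\left(1-\frac1N-2\beta^2\right)$.*

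*Proof.* We have $\operatorname{Trace}(\mathbf W)=\operatorname{Trace}(\mathbf A^T\mathbf W\mathbf A)\le N(1+\delta)$. The first column of $\mathbf A$ is $\mathbf 1/\sqrt N$, so $\mathbf 1^T\mathbf W\mathbf 1\ge N(1-\delta)$. This proves the first claim.

The displayed index has kernel $(1+\delta)\mathbf W_\nu-2\delta N\boldsymbol\nu\boldsymbol\nu^T$. Its Gram matrix is $(1+\delta)\boldsymbol\Gamma-2\delta\,\mathbf g\mathbf g^T$, where $g_0=1$ and $|g_j|\le\sqrt2\beta$ for $j\neq0$. This differs from $\operatorname{diag}(1-\delta,1+\delta,\dots,1+\delta)$ by at most $8\beta$ in each entry, which bounds $\delta_k$. Finally, $r_S=(1+\delta-2\delta\|\boldsymbol\nu\|_2^2)/(1-\delta)$, and $\|\boldsymbol\nu\|_2^2\le1/N+2\beta^2$ by Parseval's identity. ∎

## V. Limits of Kernel Design

### A. The lower bound

The second main result applies to all kernels, diagonal or not.

**Theorem 2.** *Let $m\ge3$, and let $a,\tau>0$ satisfy $a+\tau<1$. Let $B\ge1$ and $q\ge32\tau^{-2}\log(4mB)$ be integers. For either dictionary of size $N\ge3^{Bq}$, there is a mask with $|\Omega|\le m$ and the following properties.*

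*(a) Its recovery level satisfies $K(\Omega)\ge c\,m^{1-\omega(a^2)-2\tau}/(\log N)^5$.*

*(b) For every kernel and all integers $1\le p\le B$ and $1\le k\le q^p$,*

$$\lambda_k^+\ge\frac k2(\sigma a)^{2p}\,\lambda_k^-.$$

*(c) In the Walsh case, for $2\le k\le q$,*

$$\delta_k^*(\Omega)\ge\frac{ka^2}{2+(k-2)a^2}.$$

*Proof.* See Appendix B. ∎

In each application below, $N$ is the least power of two with $N\ge3^{Bq}$.

### B. The exact constant

**Corollary 1.** *Fix $0<\alpha<1$ and $k\ge2$, and put $\mu_\alpha=\tan^2(\pi(1-\alpha)/4)$. Let $\Delta_k(m)$ be the supremum of $\delta_k^*(\Omega)$ over Walsh dictionaries of all sizes and all masks with $|\Omega|\le m$ and $K(\Omega)\ge m^\alpha$. Then, as $m\to\infty$,*

$$\frac{k\mu_\alpha}{2+(k-2)\mu_\alpha}-o(1)\le\Delta_k(m)\le(k-1)\mu_\alpha+o(1).$$

*In particular,*

$$\lim_{m\to\infty}\Delta_2(m)=\tan^2\frac{\pi(1-\alpha)}4.$$

*Proof.* Note that $\omega(\mu_\alpha)=1-\alpha$. By (6), the masks in question satisfy $\beta\le\mu_\alpha+o(1)$ uniformly. The upper bound follows from (5).

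For the lower bound, fix $0<a<\sqrt{\mu_\alpha}$. Choose $0<\tau<1-a$ with $1-\omega(a^2)-2\tau>\alpha$. Apply Theorem 2 with $B=1$ and $q=\lceil32\tau^{-2}\log 4m\rceil$, so that $N$ is polynomial in $m$. For large $m$, we have $q\ge k$, and (a) gives $K(\Omega)\ge m^\alpha$. Now use (c) and let $a^2$ increase to $\mu_\alpha$. ∎

The equation $\mu_\alpha=\sqrt2-1$ has the solution $\alpha\approx0.272$. For a fixed exponent above this threshold and large $m$, every such Walsh mask admits a kernel with $\delta_2<\sqrt2-1$. Below the threshold, there are masks on which this condition fails for every kernel. On those masks it cannot certify even one nonzero coefficient.

### C. The attainable RIP order

**Corollary 2.** *Let $m$ be sufficiently large and $m^{9/10}\le K\le m/(\log m)^{40}$. Put*

$$k_0=\left(\frac{\log m}{\log(m/K)}\right)^2.$$

*The following hold for both dictionaries.*

*(i) Every mask with $|\Omega|\le m$ and $K(\Omega)\ge K$ has $\delta_k(\mathbf W_\nu)\le0.4<\sqrt2-1$ for all $k\le k_0/20$.*

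*(ii) Some such mask, with $\log N\le C(\log m)^3$, has $\delta_k^*(\Omega)\ge\sqrt2-1$ for all $k\ge1300\,k_0$.*

*Proof.* Write $K=m^{1-\varepsilon}$, so that $k_0=\varepsilon^{-2}$ and $m^\varepsilon\ge(\log m)^{40}$.

For (i), inequality (6) gives $\omega(\beta)\le2\varepsilon$. Hence $\beta\le4\varepsilon^2$ by (3), and (5) gives $\delta_k\le8k\varepsilon^2\le0.4$.

For (ii), take $a=\tau=\varepsilon/8$, $B=1$ and $q=\lceil2048k_0\log4m\rceil$. Then $\log N\le C(\log m)^3$ and $\omega(a^2)+2\tau\le\varepsilon/2$. By (a),

$$K(\Omega)\ge cKm^{\varepsilon/2}/(\log m)^{15}\ge K.$$

At $k=\lceil1300k_0\rceil\le q$, part (b) gives $\lambda_k^+\ge(1300/512)\lambda_k^-$. On the other hand, $\delta_k<\sqrt2-1$ would require $\lambda_k^+<(1+\sqrt2)\lambda_k^-$, which is impossible because $1300/512>1+\sqrt2$. The claim for larger $k$ follows by monotonicity. ∎

Thus, in the worst case over these masks, optimal diagonal weights and a coherence estimate give the best possible order up to a constant factor.

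Some recovery arguments, such as that of [5], tolerate a large ratio $\lambda_k^+/\lambda_k^-$. They certify sparsity $s$ when this ratio is at most a constant times $k/s$ for some order $k$. The next result limits these arguments too.

**Corollary 3.** *For each $0<\eta<1$ there is $C_\eta$ such that, for either dictionary and all large $m$, some mask has $|\Omega|\le m$, $\log N\le(\log m)^{C_\eta}$ and $K(\Omega)\ge m/(\log m)^{C_\eta}$, while every kernel satisfies*

$$\lambda_k^+\ge\frac{k^{1-\eta}}{8(\log m)^2}\,\lambda_k^-\qquad\text{for all }k\ge1.$$

*Proof.* Put $L=\log m$, $a=\tau=1/L$, $B=\lceil L\rceil$, and

$$q=\left\lceil\max\{(2L)^{2/\eta},\ 32L^2\log(4mB)\}\right\rceil.$$

Since $m^{\omega(a^2)+2\tau}\le e^4$, the bound on $K(\Omega)$ follows from (a). If $k>m$, then $\lambda_k^-=0$. If $k\le m$, apply (b) with $p=\max\{1,\lceil\log k/\log q\rceil\}\le B$. This choice gives $(\sigma a)^{2p}\ge(2L)^{-2p}\ge k^{-\eta}/(4L^2)$. ∎

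On these masks, such arguments certify sparsity only $O(m^\eta(\log m)^2)$, whichever kernel is used.

### D. Remarks

First, Theorem 1 depends on the structure of the dictionary. By Kashin's theorem [20], there is an $m\times m$ orthogonal matrix $\mathbf U$ with $\|\mathbf x\|_1+\|\mathbf U\mathbf x\|_1\ge c\sqrt m\|\mathbf x\|_2$ for all $\mathbf x$. The matrix $[\mathbf I,\,10\mathbf U]$ therefore has recovery level proportional to $m$. For any kernel, however, the two diagonal blocks of its Gram matrix have traces $\operatorname{Trace}(\mathbf W)$ and $100\operatorname{Trace}(\mathbf W)$. Hence $\delta_1\ge99/101$.

Second, the obstruction comes from the index being quadratic, and convexity alone does not cause it. In the spirit of the measurement-adapted norms of [21], consider

$$\|\mathbf e\|_\Omega=\min\left\{\max\big(\|\mathbf s'\|_2,\ \|\mathbf s'\|_1/\sqrt k\big):\ \mathbf A\mathbf s'=\mathbf e\right\}.$$

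For a $k$-sparse unit vector $\mathbf s$, we have $\|\mathbf A\mathbf s\|_\Omega\le1$. A minimizer then satisfies $\|\mathbf s'-\mathbf s\|_1\le2\sqrt k$, so $\|\mathbf A\mathbf s\|_\Omega\ge\|\mathbf s'\|_2\ge1-2\sqrt{k/K(\Omega)}$. With this convex index, $\mathbf A$ is a near isometry up to an order proportional to $K(\Omega)$.

## VI. Conclusion

For the complete Walsh and DCT dictionaries, a high recovery level forces a mask to admit a quadratic index of low coherence. In the range of Corollary 2, the RIP order that this guarantees is optimal up to constants among all quadratic indices, although it is far below the recovery level. The limiting RIP constant is determined exactly for the Walsh basis at order two. We have not determined it at higher orders or for the DCT. The lower bounds are asymptotic and use nonuniformly sampled long signals, so they make no claim about uniformly sampled $8\times8$ patches.

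## Appendix A: Proof of the Coherence Bound (Theorem 1)

Put $L=\log m$, $\tau=1/(2L^2)<1/2$ and $\beta=\beta(\Omega)$. If $\beta\le2\tau$, then $m^{\omega(\beta)}\le e^{4/\pi}<4$ by (3), and (6) follows from $K(\Omega)\le m+1$. Assume now that $\beta>2\tau$. We construct a concentrated null vector.

*1) The dual function.* Apply the minimax theorem to (4), writing the inner maximum over the convex hull of the functions $\pm\varphi_j$, $j\ne0$. This gives a function $G$ with

$$\mathbb EG=0,\qquad\|G\|_*\le1,\qquad G\ge\beta\ \text{ on }\Omega.$$

Put $H=(1-\tau)G$ and $b=(1-\tau)\beta$. Then $b\le H<1$ on $\Omega$, and $b\ge\beta-\tau>\tau$.

*2) An analytic function.* The map $\psi_b(z)=(b-z)/(1-bz)$ is an automorphism of the unit disk and is decreasing on $(-1,1)$. Define

$$F(z)=\cosh\Big(\frac{2L}{\pi}\arctan\sqrt{\psi_b(z)}\Big).$$

The function $w\mapsto\cosh(\frac{2L}\pi\arctan w)$ is even and analytic for $|w|<1$. Hence $F$ does not depend on the choice of square root and is analytic in the disk. Its Taylor coefficients $F_i$ are real.

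For $|w|<1$ we have $|\operatorname{Re}\arctan w|<\pi/4$. Therefore $|F|\le\cosh(L/2)\le\sqrt m$, and Parseval's identity gives $\sum_iF_i^2\le m$. Put $f=F(H)$. By (2) and the Cauchy–Schwarz inequality,

$$\|f\|_*\le\sum_{i\ge0}|F_i|(1-\tau)^i\le\sqrt{m/\tau}. \tag{7}$$

*3) The null vector.* On $\Omega$ we have $-1<\psi_b(H)\le0$. The argument of the hyperbolic cosine is then purely imaginary, so $|f|\le1$ on $\Omega$. The coefficient vector of $f\,1_\Omega$ consequently has $\ell_2$-norm at most $\sqrt{m/N}$, and hence $\ell_1$-norm at most $\sqrt m$.

Let $\mathbf h$ be the coefficient vector of $f-f\,1_\Omega$. Then $\mathbf A\mathbf h=\mathbf 0$, and (1) and (7) give

$$\|\mathbf h\|_1\le2\sqrt{m/\tau}. \tag{8}$$

*4) Its energy.* The set $V=\{H\le\tau\}$ is disjoint from $\Omega$. Since $1+H$ is nonnegative with mean one, $V$ contains at least a fraction $\tau/(1+\tau)\ge\tau/2$ of the grid. On $V$,

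$$\psi_b(H)\ge\psi_b(\tau)\ge b-\tau\ge\beta-2\tau.$$

Also, $\arctan\sqrt{\beta-2\tau}\ge\arctan\sqrt\beta-\sqrt{2\tau}$, and $\sqrt{2\tau}=1/L$. Thus, on $V$,

$$f\ge\tfrac12e^{-2/\pi}m^{\omega(\beta)/2}\ge\tfrac14m^{\omega(\beta)/2}.$$

It follows that $\|\mathbf h\|_2^2\ge\tau m^{\omega(\beta)}/32$. Combining this with (8), we obtain

$$K(\Omega)\le128\,\tau^{-2}m^{1-\omega(\beta)}=512L^4m^{1-\omega(\beta)}.\qquad∎$$

## Appendix B: Proof of the Lower Bound (Theorem 2)

*1) Riesz products.* Put $n=Bq$. For $1\le i\le n$, let $r_i$ be the $i$th coordinate in the Walsh case, and let $r_i(t)=\cos(3^{i-1}t)$ in the DCT case. Write $r_S=\prod_{i\in S}r_i$.

For nonempty $S$, the function $r_S$ is the average of $\sigma^{1-|S|}$ distinct functions $\varphi_j$ with $j\ne0$, and different sets $S$ use disjoint sets of indices. This is immediate in the Walsh case. In the DCT case, the indices are $|\sum_{i\in S}\pm3^{i-1}|<N$, and the assertion follows from uniqueness of balanced ternary expansions. Hence

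$$\mathbb E[r_Sr_{S'}]=\sigma^{|S|}\ \text{ if }S=S',\qquad \mathbb E[r_Sr_{S'}]=0\ \text{ otherwise}. \tag{9}$$

Define

$$R_z=\prod_{i=1}^n(1+zr_i)=\sum_Sz^{|S|}r_S.$$

For real $z\in[-1,1]$, this is a probability density relative to the uniform distribution. Each $\varphi_j$ is orthogonal to all but at most one of the $r_S$. Therefore $|\mathbb E[\varphi_jR_z]|\le1$ even for complex $|z|\le1$. For every function $g$, it follows that

$$|\mathbb E[gR_z]|\le\|g\|_*\qquad(z\in\mathbb C,\ |z|\le1). \tag{10}$$

*2) The mask.* Put $b=(a+\tau)^2$. Define a distribution $P$ on $\mathcal T$ as follows: draw $x$ uniformly from $[b,1]$, put $z=\pm\sqrt x$ with a fair sign, and draw a point with density $R_z$. Let $\Omega$ be the set of points obtained in $m$ independent draws from $P$. It is a proper subset because $N\ge3^q>m$.

Split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_B$ of size $q$, and put $M_l=q^{-1}\sum_{i\in I_l}r_i$. Fix $z\ge a+\tau$ and $\theta>0$. On $[-1,1]$ we have $e^{-\theta r}\le\cosh\theta-r\sinh\theta$. By (9) and Hoeffding's lemma,

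$$\mathbb E\big[R_ze^{-\theta qM_l}\big]\le(\cosh\theta-\sigma z\sinh\theta)^q\le e^{q(-\theta\sigma z+\theta^2/2)}.$$

Take $\theta=\sigma\tau/2$. Under $R_z$, the event $M_l<\sigma(a+\tau/2)$ then has probability at most $e^{-q\tau^2/32}\le1/(4mB)$. For negative $z$, the same argument applies to $-M_l$. Thus, with probability at least $3/4$,

$$|M_l(t)|\ge\sigma(a+\tau/2)\qquad\text{for all }t\in\Omega,\ 1\le l\le B. \tag{11}$$

The conclusion of Lemma 3 also holds with probability at least $3/4$. Fix a mask with both properties.

*3) Proof of (a).* Let $\mathbf h\ne\mathbf 0$ be a null vector, and let $f$ be the function with coefficient vector $\mathbf h$. Normalize so that $\|f\|_*=1$. Define a polynomial $Q$, of degree at most $n/2$, by

$$Q(z^2)=\tfrac12\mathbb E\big[f^2(R_z+R_{-z})\big].$$

Then $Q(0)=\|\mathbf h\|_2^2$ and $Q\ge0$ on $[0,1]$. By (2) and (10), $|Q|\le1$ on the unit disk. Writing $Y=\max_{[b,1]}Q$, Lemma 2 gives

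$$\|\mathbf h\|_2^2\le Y^{1-\omega(b)}. \tag{12}$$

Markov's polynomial inequality states that a polynomial of degree at most $d$, bounded in modulus by $Y$ on an interval of length $u$, has derivative bounded by $2d^2Y/u$ there. Hence $|Q'|\le n^2Y/(2(1-b))$ on $[b,1]$. It follows that $Q\ge Y/2$ on at least a fraction $n^{-2}$ of this interval.

The average of $Q$ over $[b,1]$ equals $\mathbb E_Pf^2$, and $f$ vanishes on $\Omega$. Lemma 3 therefore gives

$$Y\le2n^2\,\mathbb E_Pf^2\le\frac{Cn^2(\log m)^2\log N}{m}\le\frac{C(\log N)^5}m,$$

where we used $\log m\le n\le\log N$. Since $\|\mathbf h\|_1^2\ge1/2$ by (1), inequality (12) yields

$$K(\Omega)\ge c\,m^{1-\omega(b)}/(\log N)^5.$$

Finally, $\omega(b)\le\omega(a^2)+4\tau/\pi\le\omega(a^2)+2\tau$.

*4) Proof of (b).* Fix a kernel. Let $w_t$ be the weights of Lemma 1 and put $w=\sum_tw_t$, so that $w\ge\lambda_k^-$.

If $\sigma^pk<1$, the factor in (b) is less than one and there is nothing to prove. Otherwise $1\le\sigma^pk\le q^p$. We can then choose integers $u_1,\dots,u_p\in[1,q]$ whose product $U$ satisfies

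$$\sigma^pk/2\le U\le\sigma^pk.$$

Indeed, a number of the form $uq^i$ with $1\le u\le q$ and $0\le i<p$ will do.

Choose independent, uniformly random subsets $S_l\subset I_l$ of size $u_l$, and put

$$g=\prod_{l=1}^p\ \sum_{i\in S_l}r_i.$$

This is a sum of $U$ distinct functions $r_S$ with $|S|=p$. Thus $\|g\|_0=U\sigma^{1-p}\le\sigma k$ and $\mathbb Eg^2=U\sigma^p$.

For fixed $t\in\Omega$, the mean of $g(t)$ over the random subsets is $U\prod_lM_l(t)$. By (11) and Jensen's inequality, the mean of $g(t)^2$ is at least $U^2(\sigma a)^{2p}$. Averaging the upper inequality of Lemma 1 over the subsets gives

$$\lambda_k^+U\sigma^p\ge wU^2(\sigma a)^{2p}.$$

Since $U\sigma^{-p}\ge k/2$ and $w\ge\lambda_k^-$, this proves (b).

*5) Proof of (c).* In the Walsh case, (11) gives $M_1^2\ge a^2+\tau^2/4\ge a^2+1/q$ on $\Omega$. At each point of $\Omega$, the average of $r_ir_j$ over distinct $i,j\in I_1$ is therefore

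$$\frac{qM_1^2-1}{q-1}\ge a^2.$$

Apply Lemma 1 to $g=\sum_{i\in S}r_i$ and average over the $k$-subsets $S\subset I_1$. Apply it also to $g=r_i-r_j$ and average over distinct $i,j\in I_1$. With $\delta=\delta_k(\mathbf W)$, we obtain

$$1+\delta\ge\big(1+(k-1)a^2\big)w,\qquad1-\delta\le(1-a^2)w.$$

Eliminating $w$ gives $\delta\ge ka^2/(2+(k-2)a^2)$. ∎

## Appendix C: Lemmas and Proofs

**Lemma 1.** *For a kernel $\mathbf W$, put $w_t=W_{tt}/N\ge0$. If $g=1$ or $\|g\|_0\le\sigma k$, then*

$$\lambda_k^-\,\mathbb Eg^2\le\sum_{t\in\Omega}w_tg(t)^2\le\lambda_k^+\,\mathbb Eg^2.$$

*Proof.* Let $\mathbf s_j$ be the coefficient vector of $c_j\varphi_jg$. It is $k$-sparse, directly if $g=1$ and by (2) otherwise. Moreover, $\mathbf D\mathbf s_j$ is the pointwise product of $g$ and $\mathbf d_j$. Since $\sum_j\mathbf d_j\mathbf d_j^T=\mathbf I$,

$$\sum_j\mathbf s_j^T\mathbf A^T\mathbf W\mathbf A\mathbf s_j=\sum_{t\in\Omega}W_{tt}g(t)^2,\qquad\sum_j\|\mathbf s_j\|_2^2=N\,\mathbb Eg^2.$$

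Apply Definition 1 to each $\mathbf s_j$ and sum over $j$. ∎

The next lemma is a case of the classical two-constants theorem.

**Lemma 2.** *Let $0<b<1$. If a polynomial $Q$ satisfies $|Q|\le1$ on the unit disk and $|Q|\le Y$ on $[b,1]$, then $|Q(0)|\le Y^{1-\omega(b)}$.*

*Proof.* Let $\psi_b(z)=(b-z)/(1-bz)$. On the strip $0\le\operatorname{Re}\zeta\le\pi/4$ we have $|\tan\zeta|\le1$. Hence $Q(\psi_b(\tan^2\zeta))$ is analytic and bounded by one there. On the line $\operatorname{Re}\zeta=0$ it is bounded by $Y$, because $\tan^2\zeta\in(-1,0]$ and $\psi_b([-1,0])=[b,1]$. At $\zeta=\arctan\sqrt b$ it equals $Q(0)$. Hadamard's three-lines theorem gives the claim. ∎

**Lemma 3.** *Draw $m\ge3$ independent points from any distribution $P$ on $\mathcal T$. With probability at least $3/4$, every $f$ that has $\|f\|_*=1$ and vanishes at these points satisfies*

$$\mathbb E_Pf^2\le C(\log m)^2\log N/m.$$

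*Proof.* For $1\le i\le i_0=\lceil\log_4m\rceil$, put $\gamma_i=2^{-i}$ and $J_i=\lceil8\cdot4^i\log8m\rceil$. Let $\mathcal G_i$ be the set of averages of $J_i$ functions $\pm\varphi_j$, with repetition allowed. It has at most $(2N)^{J_i}$ elements. Call $g\in\mathcal G_i$ *large* if

$$P(|g|>\gamma_i/2)>2J_i\log(2N)/m.$$

A fixed large $g$ satisfies $|g|\le\gamma_i/2$ at all the sampled points with probability at most $(2N)^{-2J_i}$. Since $\sum_i(2N)^{-J_i}<1/4$, with probability at least $3/4$ this occurs for no $i$ and no large $g$. Fix such a sample, and let $f$ be as in the statement.

The function $f$ is a convex combination of the $\pm\varphi_j$. Let $g$ be the average of $J_i$ independent draws from this combination. At each point $t$, Hoeffding's inequality bounds the probability that $|g(t)-f(t)|>\gamma_i/2$ by

$$2e^{-J_i\gamma_i^2/8}\le1/(4m).$$

By a union bound, $|g|\le\gamma_i/2$ at all the sampled points with probability at least $3/4$. By Markov's inequality, $P(|g-f|>\gamma_i/2)\le1/m$ with probability at least $3/4$. Some $g\in\mathcal G_i$ has both properties, and this $g$ is not large. Therefore

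$$P(|f|>\gamma_i)\le\frac{2J_i\log(2N)+1}m\le\frac{C4^i\log m\log N}m.$$

Since $|f|\le1$, we conclude that

$$\mathbb E_Pf^2\le4^{-i_0}+\sum_{i=1}^{i_0}4^{1-i}P(|f|>\gamma_i)\le\frac{C(\log m)^2\log N}m.\qquad∎$$
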